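# Learning Shortest Paths from a Vanishing Fraction of the Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner knows a network and has a simulator whose edge costs are correct only up to a constant factor. We ask how many edges must be measured to learn shortest paths to accuracy $1+\varepsilon$ when the errors may follow any pattern. Let the network be undirected with $n$ vertices, and let the trip have simulated length $d$. We show that the optimal cost can be estimated by measuring an edge of simulated length $\mu'_e$ with probability $n^{o(1)}\mu'_e/d$. The edges are chosen before any data are seen, and one sample serves all trips of length at least $d$. For every network and simulator, this determines the size of the best fixed design up to a factor $n^{o(1)}$ and an arbitrarily small loss in accuracy. With a constant number of adaptive batches, we also recover the route. On networks with quadratic volume growth, a trip of $d$ edges needs only $d^{1+o(1)}$ measured edges, and this is optimal on the square grid.

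## 1 Introduction

Routes are usually planned on a model of the road network. The model is cheap but biased, while measuring a road is reliable but expensive. Matsypura, Pan and Wang (2026) ask how to combine the two when measurements are scarce. They assume that the bias is smooth over a similarity graph and calibrate it by Laplacian regularization.

Their guarantees stop short of the scarce regime. Their error bound applies to measured edges. Their active algorithm, A-ESP, gives an unmeasured edge an infinite confidence radius, so it cannot stop before measuring every edge that lies on some route.

This paper asks whether a planner can obtain a guarantee while leaving almost the whole network unmeasured. The obstacle is overfitting. A small sample estimates the cost of one route well. Among exponentially many routes, however, some will be cheap on the sampled edges and expensive elsewhere.

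We overcome this obstacle in every undirected network, without assuming smoothness or randomness of the bias. We prove three results.

- **Distances (Theorem 1).** Measuring $n^{o(1)}\sum_e\mu'_e/d$ edges gives all distances of simulated length at least $d$ within a factor $1+\varepsilon$. With unit lengths, this is a fraction $n^{o(1)}/d$ of the network.
- **Optimal designs (Theorem 2).** For each network, simulator and trip, a packing number characterizes how many edges a fixed design needs.
- **Routes (Theorem 3).** A constant number of batches finds a near-shortest route. On a $k$-dimensional grid of side $d$, the optimal number of measured edges is $d^{k-1+o(1)}$, out of order $d^k$.

The method never estimates the costs of unmeasured edges. It solves a multiscale dynamic program in rounds. Earlier rounds propose a small family of flows, and a sparse sample certifies how much each flow has improved. The main step is to show that far fewer rounds than scales are needed. The results identify exponents, and their constants are far too large for practical use.

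Section 2 reviews related work and Section 3 states the model. Section 4 presents the estimator, Section 5 derives optimal designs, and Section 6 recovers routes. Section 7 concludes. All proofs are in the Appendix.

## 2 Related Work

### 2.1 Shortest Paths with Costly Measurements

Feder et al. (2007) study which interval-valued edges to query in order to bound a distance with certainty. The closest model to ours is that of Karntikoon et al. (2024), where known lengths are multiplied by bounded random factors. For independent factors and graphs of bounded continuous doubling dimension, polylogarithmically many probes estimate a distance. They also treat a correlated model. We allow worst-case factors and arbitrary undirected graphs. In this generality, we know of no earlier bound that saves a growing factor over measuring every relevant edge.

### 2.2 Combinatorial Pure Exploration

Chen et al. (2017) and Katz-Samuels et al. (2020) estimate all competitive solutions simultaneously. They pay for the logarithm of the number of solutions, or for a Gaussian width. Maiti, Xu and Jamieson (2026) construct a linear bandit in which estimating a region's optimal value is much cheaper than learning its optimizer. Our route-finding algorithm uses the same distinction.

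### 2.3 Subsampled Dynamic Programs

Hierarchical subsampling goes back to the edit-distance algorithm of Andoni, Krauthgamer and Onak (2010). Mao and Rubinstein (2026) reach accuracy $1+\varepsilon$ on the alignment grid and save a factor $2^{\log^{\Omega(1)}n}$. They use the fact that grid paths are nearly straight at most scales, which has no counterpart in a general network.

A preprint of OpenAI (2026) gives an almost-linear approximation scheme for edit distance. Its stated result concerns strings, and we do not rely on it. Our understanding is that it also refines tables over rounds by online prediction, so we claim no novelty for that outline.

We borrow several standard ideas:

- clustering by random shifts (Miller, Peng and Xu, 2013);
- random priorities with telescoping volume ratios (Fakcharoenphol, Rao and Talwar, 2004);
- entropy projection on flows (Zimin and Neu, 2013);
- enumeration of mistake histories (Ben-David, Pál and Shalev-Shwartz, 2009).

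Our round counting resembles that of Bar-Yehuda, Censor-Hillel and Schwartzman (2017).

## 3 Problem Setup

Let $G=(V,E)$ be a connected simple undirected graph with at most $n$ vertices. Edge $e$ has a known simulated cost $\mu'_e>0$ and an unknown real mean cost $\mu_e$. Write $D(x,y)$ for distance under $\mu$. For terminals $v_{\rm src}\ne v_{\rm sink}$, let $D^\star$ be their real distance and $d$ their simulated distance.

**Assumption 1 (Bounded relative bias).** For a known constant $C>1$, every edge satisfies $\mu'_e\le\mu_e\le C\mu'_e$.

We call such cost vectors *admissible*. Two-sided multiplicative errors reduce to this case by rescaling. The assumption neither implies nor follows from Laplacian smoothness.

We count measured edges and treat each measurement as exact. To allow sub-Gaussian noise with proxy $\sigma_e^2$, average $O(1+\sigma_e^2\log n/(\varepsilon\mu'_e)^2)$ samples, add $\varepsilon\mu'_e/2$, and clip to the admissible interval. Imagine these values drawn in advance for all edges. With probability at least $1-1/n$, they all lie in $[\mu_e,(1+\varepsilon)\mu_e]$. Our theorems apply to this admissible vector, at the cost of one more factor $1+\varepsilon$.

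## 4 Distance Estimation by Hierarchical Sampling

We first work in a *unit network*: an undirected graph with at most $n^6$ vertices and edge costs in $[1,C]$. The Appendix reduces general lengths to this case. Here $\operatorname{dist}$ denotes hop distance and $B(a,\ell)$ a hop ball. The letter $c$ denotes absolute constants.

### 4.1 Building Blocks

**Clusters.** Independently for each scale $\ell\in\{1,2,4,\dots\}$, draw independent standard Gumbel variables $\Gamma_z$, one per vertex. Assign vertex $a$ to the center $z$ that maximizes $\Gamma_z-\operatorname{dist}(a,z)/\ell$. Call $a$ *wild* at scale $\ell$ if some cluster meeting $B(a,2\ell)$ has its center farther than $R\ell$ from $a$.

**Lemma 1 (Clusters).** The expected number of scale-$\ell$ clusters meeting $B(a,2\ell)$ is at most $e^4$. The expected number of scales at which $a$ is wild is at most $c\log n/R$.

**Items and ranks.** Consider a layered directed graph with one source, one sink and at most $M^H/2$ edge layers, where $M\ge8$ is even. Draw a uniform *shift* from $\{0,\dots,M^H/2-1\}$. Prepend that many dummy edges, and append dummy edges until there are $M^H$ edge layers.

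A level-$j$ *item* is a pair of vertices in layers $iM^j$ and $(i+1)M^j$ that are joined by a path. The *children* of an item $q$ are the items one level lower that lie on paths between its endpoints. A *chain* is a sequence of $M$ consecutive children joining those endpoints.

Give the vertices positive weights $\omega$ that sum to at most one in each layer. Order each layer by independent exponential variables with rates $\omega$. The *rank* of a vertex in $q$ is its position among the vertices of its layer that lie on paths of $q$. The rank of a child is the larger rank of its two endpoints.

The items on a source–sink path form an $M$-ary tree. An item is *regular* if neither it nor any ancestor is a first or last child. Let $\mathcal H(q)$ be $1/M$ times the sum of the log ranks of the $M+1$ vertices of the path's chain in $q$.

**Lemma 2 (Waypoints of low rank).** For every path $P$ there is a path $P'$, depending on the order and shift, with the following properties.

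(a) The two paths share all regular edges. At most a fraction $2H/M$ of the edges are irregular.

(b) If $t$ is a boundary layer of a child of a regular level-$(j+1)$ item, then $P(t)$ and $P'(t)$ are reachable from a common vertex in at most $M^j/4$ steps.

(c) With the right-hand sum taken over the original layers,
$$\mathbb E\sum_{q\text{ regular on }P'}M^{\operatorname{level}(q)-H}\,\mathcal H(q)\le 3M^{-H}\sum_t\log\frac1{\omega(P(t))}.$$

**One level of the recursion.** Fix an item and a *list* $\mathcal L$ of at most $K$ children, each assigned to a cluster. Mark clusters independently with probability $p$. For $a=1,\dots,A$, let $F_a\le F_a+\Delta_a$ be functions from the children to $\zeta\mathbb Z\cap[0,1]$, independent of the marks.

**Lemma 3 (Certifying increments).** Let $0<\delta\le1/8$, $0<\eta\le1$, and
$$pM\ge\frac{c\,w}{\delta^2\eta}\Big(\Xi+\frac{\log(eK)}{\delta^2\eta}\log\frac{AM}{\zeta}\Big).\tag{1}$$
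One can compute a number $\mathrm{out}_a$ from the functions with earlier indices, from $F_a$, and from $\Delta_a$ on marked listed children. With probability at least $1-e^{-\Xi}$, both of the following hold.

(a) For all $a$, $\ \mathrm{out}_a\le\max_Q\operatorname{avg}_Q(F_a+\Delta_a)$, where $Q$ ranges over chains.

(b) Let $Q$ be any chain, and let $Q_0\subseteq Q\cap\mathcal L$ have at most $w$ members per cluster. For each $a$, the members of $Q_0$ can be labeled *open*, *blocked* or *lost* so that
$$\mathrm{out}_a\ge\operatorname{avg}_Q\big(F_a+(1-4\delta)\rho_a\Delta_a\big).\tag{2}$$
Here $\rho_a$ equals $1$ on open children, $\delta/(2K)$ on blocked children, and $0$ elsewhere. At most $\eta M$ children are lost at each index. Over all indices together, there are at most $4M\log(eK)/\delta^2$ blocked labels.

### 4.2 Algorithm

Fix a small constant $\phi$ with $1/\phi$ an integer. Constants in $O(\cdot)$ may depend on $\phi$ and $C$. Put
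$$h=\lceil\log n\rceil,\quad\chi=\log\log h,\quad\delta=\phi/100,\quad\zeta=h^{-2},\quad R=\log^2h,\quad w=C(4R+2)+2.$$
The recursion has an inner tier of arity $m$ and an outer tier of arity $M$.

- Let $m$ be the least power of two with $m^\phi\ge\log^{13}h$.
- Let $H_1$ be least such that $M=m^{H_1}/2$ satisfies $M^\phi\ge h^4$.
- Let $W$ be the least multiple of $\phi^{-2}$ above $\sqrt h$.
- Let $H$ be the least multiple of $W$ with $L=M^H\ge n^3$.
- Set $T_1=2\lceil\phi H_1\rceil$, $\ T=\lceil\sqrt\phi H\rceil$ and $\Lambda_0=(\log M)/\phi$.

Thus $H_1=\Theta(\log h/\chi)$, $H=\Theta(h/\log h)$ and $L=n^{3+o(1)}$.

**Algorithm 1 (Choosing the edges).**

1. For each $k<H$, give each cluster of scale $M^k$ a *main mark* with probability $M^{\phi-1}$.
2. For each $k<H$, each of $h^2$ *copies*, and each $j<H_1$, mark each cluster of scale $M^km^j$ with probability $m^{\phi-1}$. All marks are independent.
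3. Call a vertex $a$ *exposed* at level $k$ in either of two cases. In the first, a main-marked cluster meets $B(a,M^k)$. In the second, some copy has a marked cluster of scale $M^km^j$ meeting $B(a,M^km^j)$ for at least $H_1-T_1$ values of $j$.
4. Measure every edge with an endpoint that is exposed at $H-T$ or more levels.

**Algorithm 2 (Estimating a distance).** For a pair of vertices and each $k_0\le L/2$, form the layered graph of walks with $k_0$ edges between them. An edge of cost $\mu$ has reward $1-\mu/C$, and dummy edges have reward zero. Draw an order with uniform weights, and draw a shift.

Every layered vertex is located at a vertex of the network, and dummy edges do not move. A child of span $\ell$, counted in network steps, is assigned to the scale-$\ell$ cluster of its starting location. It is *central* if that location is within $2R\ell$ of the cluster's center.

We compute tables $J(q,\tau)$ for *rounds* $\tau\le T$. All table entries are rounded down to $\zeta\mathbb Z\cap[0,1]$. Set $J(q,\tau)=0$ for $\tau\le0$. For an edge and $\tau\ge1$, use its reward. For an item $q$ of level $k+1$, take the maximum of $J(q,\tau-1)$ and all outputs of the following two rules.

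*Direct rule.* Apply Lemma 3 with the main marks, $F_\tau=J(\cdot,\tau-1)$ and $F_\tau+\Delta_\tau=J(\cdot,\tau)$. List the central children of rank at most $e^{\Lambda_0}$. Use $K=Me^{2\Lambda_0}$, $\eta=1/h$ and $\Xi=h^2$.

*Nested rule.* Do the following for each base round $0\le\beta<\tau$, each $\lambda\in(\zeta/M)\mathbb Z\cap[0,1]$, and each $\alpha\in\{\phi,\chi^{-3}\}$. Put $\Lambda=400\Lambda_0/(\alpha T_1)=O(\chi/\alpha)$.

1. Form the layered graph whose paths are the chains of $q$ on which $J(\cdot,\beta)$ averages $\lambda$. A vertex is a child endpoint $z$ together with the running sum of $J(\cdot,\beta)$. Give it weight $\zeta/(4M\operatorname{rank}_q(z)^2)$. Give the edges rewards $u_\tau=J(\cdot,\tau)-J(\cdot,\beta)$.
2. Run $h^2$ independent *trials*. Each draws an order and shift for this graph, with arity $m$ and depth $H_1$, and keeps them for all $\tau$. An inner item of level $j$ has span $M^km^j$.
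3. For each trial and copy, compute inner tables $I(\cdot,\tau,s)$ for $0\le s\le T_1$.
   - At $s=0$, use the best average of $u_{\tau-1}$ over the item's paths.
   - For edges and $s\ge1$, use $u_\tau$.
   - Otherwise, take the maximum of the entry at $s-1$ and the output of Lemma 3.
4. In this use of Lemma 3, order the indices $a=(\tau,s)$ lexicographically. Take $F_a=I(\cdot,\tau,s-1)$ and $F_a+\Delta_a=I(\cdot,\tau,s)$, but freeze children of rank above $e^{\Lambda T_1}$ at their $s=0$ values. List the central children of rank at most $e^\Lambda$. Use the copy's marks, $K=me^{2\Lambda}$, $\eta=\log^{-4}h$ and $\Xi=\log^3h$.
5. Each trial outputs $\lambda+2\operatorname{median}I(\mathrm{root},\tau,T_1)$, with the median taken over copies.

The distance estimate is $\min_{k_0}C\big(k_0-L\,J(\mathrm{root},T)\big)$.

### 4.3 Analysis

**Theorem 1 (Distances from a sparse fixed design).** Fix $C>1$ and $\varepsilon,\gamma\in(0,1)$, and let $n$ be sufficiently large. For every network, simulator and $r>0$, there is a random edge set $S$, chosen without real data, such that
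$$\Pr(e\in S)\le n^\gamma\mu'_e/r\qquad\text{for all }e\in E.$$
From the costs on $S$, one can compute estimates $\widehat D$ with the following property. For every admissible $\mu$, with probability at least $1-1/n$,
$$D(x,y)\le\widehat D(x,y)\le(1+\varepsilon)D(x,y)+r\qquad\text{for all }x,y\in V.$$

With $r=\varepsilon d$, the number $\widehat D/(1+2\varepsilon)$ is a nearly tight lower confidence bound on $D^\star$. It can therefore certify a proposed route.

To see the idea, note that using all children instead of the marked ones costs a factor of about $M$ and spends one round. Ordinary dynamic programming spends a round at every level. The direct rule usually avoids this, but it has $O(\log h)$ exceptional rounds per level.

The nested rule removes the effect of these exceptions. It fixes the value earned at the base round exactly, so moving a waypoint puts only later gains at risk. With $\alpha=\phi$, it has only $O(\log\log h)$ exceptional rounds, and it passes on part of the gain even in those. Lemma 5 combines the two rules.

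**Remark 1 (Computation).** Besides elementary operations, the procedure solves polynomially many entropy minimizations over explicit polytopes. Our guarantee concerns measurements. We do not claim sublinear running time.

## 5 From Distance Estimates to Optimal Designs

Theorem 1 is tight up to $n^\gamma$ on parallel routes of equal length, since each route must be inspected. In other networks, many edges may be irrelevant. We now account for this.

Fix $\kappa>1$. Call an edge set *decisive* if two admissible cost vectors agree outside it and have values of $D^\star$ in ratio greater than $\kappa^2$. Let $\nu_\kappa$ be the largest number of pairwise disjoint decisive sets. It depends only on information available before measuring. A *fixed design* is a random edge set chosen independently of the real costs.

**Theorem 2 (Optimal fixed designs on every network).** Fix $C,\varepsilon,\gamma$, and let $n$ be sufficiently large. For every network, simulator, pair of terminals and $\kappa>1$:

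(a) Any fixed design that estimates $D^\star$ within a factor $\kappa$, with probability at least $2/3$ for every admissible $\mu$, has expected size at least $\nu_\kappa/3$.

(b) Some fixed design of expected size at most $n^\gamma\nu_\kappa$ estimates $D^\star$ within a factor $(1+\varepsilon)\kappa$, with probability at least $1-1/n$ for every admissible $\mu$.

A design must touch each place where a decisive error could hide. Theorem 2 says that this requirement nearly determines its size, however many routes the network contains.

## 6 Active Shortest Path Learning

In this section $\mu'_e=1$. Simulated lengths within a constant ratio of each other can be absorbed into $C$. Let $\operatorname{vol}(\rho)$ be the largest number of edges inside a ball of radius $\rho$.

**Algorithm 3 (Narrowing a corridor).** Fix an integer $b$ and a constant $\varepsilon'>0$. Put $\rho_i=\lceil d^{1-i/b}\rceil$, and start with the terminals as waypoints. At stage $i$, let $G_i$ be the union of the balls of radius $C\rho_i$ around the waypoints. For $i=0,\dots,b-1$:

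1. Apply Theorem 1 to $G_i$ with accuracy $\varepsilon'$ and $r=\varepsilon'\rho_{i+1}$.
2. Link vertices that are at most $\rho_{i+1}$ hops apart in $G_i$, and give each link weight $\widehat D+r$.
3. Take the vertices of a lightest source–sink sequence of links as the new waypoints.

Finally, measure all of $G_b$ and return its shortest route.

**Theorem 3 (Learning the route).** Fix $C,\varepsilon,\gamma$, and let $n$ be sufficiently large.

(a) For suitable constants $b$ and $\varepsilon'$, Algorithm 3 returns a route of cost at most $(1+\varepsilon)D^\star$ with probability $1-O(1/n)$. The expected number of measured edges is at most
$$n^\gamma\,d\max_{1\le\rho\le Cd}\frac{\operatorname{vol}(\rho)}{\rho^2}.$$

(b) Consider opposite corners of the grid $\{0,\dots,\ell\}^k$, with $k\ge2$ fixed and $\varepsilon<(C-1)/(2kC)$. Every adaptive algorithm that finds such a route with probability at least $2/3$ needs $\Omega(\ell^{k-1})$ measurements in the worst case.

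If $\operatorname{vol}(\rho)=O(\rho^2)$, we may first restrict the network to $B(v_{\rm src},Cd)$, which has $O(d^2)$ vertices. Part (a) then gives $d^{1+o(1)}$ measured edges. Finding a near-optimal route thus takes about as many measurements as the route has edges.

## 7 Conclusion

A simulator with constant relative error can be corrected to any fixed accuracy while almost every edge stays unmeasured, provided the trip is long. This holds for every undirected network and every pattern of bias.

Several questions remain. We do not know whether the factor $n^{o(1)}$ can be made polylogarithmic, or whether the result extends to general directed networks. Theorem 2 characterizes fixed designs, and we have not characterized the adaptive optimum on every network. A version with practical constants would also be valuable.

## References

- Andoni, A., Krauthgamer, R., Onak, K. (2010). Polylogarithmic approximation for edit distance and the asymmetric query complexity. *FOCS*.
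- Bar-Yehuda, R., Censor-Hillel, K., Schwartzman, G. (2017). A distributed $(2+\varepsilon)$-approximation for vertex cover in $O(\log\Delta/\varepsilon\log\log\Delta)$ rounds. *J. ACM*.
- Ben-David, S., Pál, D., Shalev-Shwartz, S. (2009). Agnostic online learning. *COLT*.
- Chen, L., Gupta, A., Li, J., Qiao, M., Wang, R. (2017). Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*.
- Fakcharoenphol, J., Rao, S., Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*.
- Feder, T., Motwani, R., O'Callaghan, L., Olston, C., Panigrahy, R. (2007). Computing shortest paths with uncertainty. *J. Algorithms*.
- Karntikoon, K., Shen, Y., Gollapudi, S., Kollias, K., Schild, A., Sinop, A. (2024). First passage percolation with queried hints. arXiv:2403.10640.
- Katz-Samuels, J., Jain, L., Karnin, Z., Jamieson, K. (2020). An empirical process approach to the union bound. *NeurIPS*.
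- Maiti, A., Xu, Y., Jamieson, K. (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
- Mao, X., Rubinstein, A. (2026). Approximation schemes for edit distance and LCS in quasi-strongly subquadratic time. arXiv:2603.29702.
- Matsypura, D., Pan, Y., Wang, H. (2026). Learning shortest paths when data is scarce. arXiv:2601.03629.
- Miller, G., Peng, R., Xu, S. C. (2013). Parallel graph decompositions using random shifts. *SPAA*.
- OpenAI (2026). An almost-linear approximation scheme for edit distance. Preprint, github.com/openai/math.
- Zimin, A., Neu, G. (2013). Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $Z_\ell=\sum_ze^{-\operatorname{dist}(a,z)/\ell}$ and $\pi_\ell(z)=e^{-\operatorname{dist}(a,z)/\ell}/Z_\ell$. If the cluster of $z$ meets $B(a,2\ell)$, then the score of $z$ at $a$ is within $4$ of the maximum. By the Gumbel-max formula, this has probability at most $e^4\pi_\ell(z)$. Summing over $z$ proves the first claim.

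By Markov's inequality under $\pi_\ell$, the vertex $a$ is wild with probability at most $e^4\,\mathbb E_{\pi_\ell}\operatorname{dist}(a,z)/(R\ell)$. Jensen's inequality gives
$$\log Z_{2\ell}-\log Z_\ell\ge\mathbb E_{\pi_\ell}\operatorname{dist}(a,z)/(2\ell).$$
Since $1\le Z_\ell\le n^6$, summing over scales proves the second claim. ∎

### A.2 Proof of Lemma 2

Extend the padding indefinitely in both directions. Put $r_j=\lfloor M^{j-1}/4\rfloor$. Let $B_j(t)$ be the set of layer-$t$ vertices on paths from $P(t-r_j)$ to $P(t+r_j)$. These sets increase with $j$ and contain $P(t)$.

For each interior child boundary $t$ of a regular level-$(j+1)$ interval, reroute $P$ on $[t-r_j,t+r_j]$ through the first vertex of $B_j(t)$. Every other such boundary of the same or a lower level is at least $M^{j-1}$ away. The windows are therefore disjoint, and the result is a path $P'$.

A window with $r_j>0$ lies in the two level-$(j-1)$ intervals adjacent to $t$, and these are irregular. This gives the first part of (a). The second part is a union bound over levels. Part (b) holds because the relevant window has radius $r_j$ or $r_{j+1}$.

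For (c), let $t$ be an interior boundary of a regular level-$(j+1)$ item $q$ of $P'$. Since $r_{j+3}\ge M^{j+1}+r_{j+1}$, every layer-$t$ vertex on a path of $q$ belongs to $B_{j+3}(t)$. A vertex $z\notin B_j(t)$ precedes all of $B_j(t)$ with probability at most $\omega(z)/\omega(B_j(t))$. Given the shift, Jensen's inequality yields
$$\mathbb E\log\operatorname{rank}_q(P'(t))\le\log\frac{\omega(B_{j+3}(t))}{\omega(B_j(t))}.$$
This term has coefficient $M^{j-H}$ in (c). An original layer is such a boundary with probability at most $M^{-j}$, and dummy layers have rank one. Summed over $j$, the right side telescopes to at most $3\log(1/\omega(P(t)))$. ∎

### A.3 Proof of Lemma 3

A *flow* is a convex combination of the vectors $\mathbf 1_Q/M$ over chains $Q$. Below, $\theta$ ranges over $\zeta\mathbb Z\cap[0,1]$, and $\lambda,x$ range over $(\zeta/M)\mathbb Z\cap[0,1]$. Ties are broken by a fixed rule.

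**Step 1: Certificates.** For a flow $f$ and a cap $b$, define
$$Y=\sum_{\text{clusters }X}\min\Big(b,\sum_{e\in\mathcal L\cap X}f_e\Delta_a(e)\Big)\le\langle f,\Delta_a\rangle.$$
Let $\widehat Y$ be the same sum over marked clusters, divided by $p$. Bernstein's inequality gives $|\widehat Y-Y|\le\delta Y/2+2bu/(\delta p)$ with probability at least $1-2e^{-u}$. On this event, $\underline Y=(\widehat Y-2bu/(\delta p))/(1+\delta/2)$ satisfies
$$(1-\delta)Y-4bu/(\delta p)\le\underline Y\le Y.\tag{3}$$

**Step 2: Candidates.** Let $\mathcal K$ consist of the pairs $(f,g)$ where $f$ is a flow, $0\le g\le f$, and $g$ is supported on $\mathcal L$ with mass at most $w/M$ per cluster. On $\mathcal K$, the function $\Psi(g)=\sum_eg_e\log g_e$ takes values in $[-\log(eK),0]$.

A *test* with index $a$ is a pair of constraints $\langle f,F_a\rangle\ge\lambda$ and $\langle g,\Delta_a\wedge\theta\rangle\ge x$. A *history* is a set of at most $U=4\log(eK)/(\delta^2\eta)$ tests with distinct indices. At index $a$ we use two kinds of candidates, whenever they exist.

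1. For each $\lambda,\theta$ and each history with indices below $a$, minimize $\Psi$ on $\mathcal K$ subject to the history and to $\langle f,F_a\rangle\ge\lambda$. Use the resulting $f$ with cap $w\theta/M$.
2. For each $\lambda,\theta$, choose a chain with $F_a$-average at least $\lambda$ through each listed child that has one. Use the average of their flows with cap $w\theta/(MK)$.

Let $\mathrm{out}_a$ be the largest value of $\langle f,F_a\rangle+\underline Y$. There are $(AM/\zeta)^{O(U)}$ candidates in all, and they are independent of the marks. By (1), we can choose $u$ so that (3) holds for all of them with probability $1-e^{-\Xi}$, and so that $4wu/(\delta pM)\le\delta\eta$. Part (a) follows.

**Step 3: Labels.** Put $(f^*,g^*)=(\mathbf 1_Q,\mathbf 1_{Q_0})/M\in\mathcal K$. We maintain a history that this pair satisfies, starting from the empty one. At index $a$, take $\lambda=\langle f^*,F_a\rangle$, and let $(f,g)$ be the corresponding minimizer. Define
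$$x(\theta)=\langle g^*,\Delta_a\wedge\theta\rangle,\qquad y(\theta)=\langle g,\Delta_a\wedge\theta\rangle,\qquad z(\theta)=g^*\{\Delta_a>\theta\}.$$
Let $\theta_1$ be least with $z(\theta_1)\le\eta$. Then $x(\theta)\ge\eta\theta$ for all $\theta\le\theta_1$. Let $\theta_0$ be least such that either $\theta_0=\theta_1$ or $y(\theta_0+\zeta)<(1-\delta)x(\theta_0+\zeta)$. Then $y(\theta_0)\ge(1-\delta)x(\theta_0)$.

Label a member of $Q_0$ open if $\Delta_a\le\theta_0$, lost if $\Delta_a>\theta_1$, and blocked otherwise. At most $\eta M$ members are lost.

The first candidate at $\theta_0$ has $Y\ge y(\theta_0)$, so its value is at least $\lambda+(1-3\delta)x(\theta_0)$. This proves (2) if $Q_0$ is empty. Otherwise, the second candidate at $\theta_1$ has $f\ge g^*/K$, so its value is at least $\lambda+x(\theta_1)/(2K)$. Averaging the two bounds with weights $1-\delta$ and $\delta$ gives (2).

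**Step 4: Counting blocked labels.** If $\theta_0=\theta_1$, nothing is blocked. Otherwise, put $\theta'=\theta_0+\zeta$ and add the test $(\lambda,\theta',x(\theta'))$ to the history. Let $g'$ minimize $\Psi$ under the new history. It is feasible for the problem that defined $g$. First-order optimality gives
$$\Psi(g')-\Psi(g)\ge\sum_e\Big(g'_e\log\frac{g'_e}{g_e}-g'_e+g_e\Big)\ge\sum_e\big(\sqrt{g'_e}-\sqrt{g_e}\big)^2.$$
Insert the weights $(\Delta_a\wedge\theta')/\theta'\le1$ and apply the triangle inequality. The last sum is at least
$$\big(\sqrt{x(\theta')}-\sqrt{y(\theta')}\big)^2/\theta'\ge\delta^2z(\theta_0)/4.$$
Hence the values $z(\theta_0)$, summed over all updates, total at most $4\log(eK)/\delta^2$. This bounds the blocked labels. Each such value exceeds $\eta$, so the history never has more than $U$ tests. ∎

### A.4 Proof of Theorem 1

Steps 1–4 concern a unit network.

**Step 1: The design.** A mark is used only for a child that starts in the marked cluster. Every edge under a child of span $\ell$ lies within distance $\ell$ of its start. In the nested rule, passing to an unmarked child lowers $s$, and entries with $s=0$ use only earlier rounds.

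Consequently, $J(q,\tau)$ uses a child's round-$\tau$ entry only if every vertex under that child is exposed at this level. Every other use lowers the round. By induction, $J(\mathrm{root},T)$ depends only on measured edges.

By Lemma 1, a vertex is exposed at a given level with probability at most
$$e^4M^{\phi-1}+h^22^{H_1}(e^4m^{\phi-1})^{H_1-T_1}\le M^{5\phi-1}.$$
Different levels use disjoint scales and are independent. An edge is therefore measured with probability at most
$$2^{H+1}M^{(5\phi-1)(H-T)}\le L^{c\sqrt\phi-1}.\tag{4}$$

**Step 2: A good event.** Condition (1) holds for both rules.

- For the direct rule, its left side is at least $h^4$ and its right side is $O(h^3\log^2h)$.
- For the nested rule, its left side is at least $\log^{13}h$ and its right side is $O(\chi^4\log^{11}h)$.

Condition on the clusters, orders and shifts. In each application, the children's tables use only marks from lower levels, so they are independent of the current marks.

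A nested run reaches at most $2(me^{2\Lambda T_1})^{H_1}=\exp(O(\chi^2\log^2h))$ items through unfrozen children. Call a copy *good* for the run if Lemma 3 succeeds at all of them. Given the outer children's tables, the copies are independently good with probability $1-o(1)$.

For each pair joined by a shortest path with at most $L/2$ edges, fix one such path $P^\star$. Let $P'$ be its modification from Lemma 2. For a regular item $q$ of $P'$ and a base $\beta$, the chain of $P'$ is a path of the inner graph for exactly one $\lambda$. Each trial modifies this path, again by Lemma 2, into a path $P''$.

Let $\mathcal E$ be the event that:

- every direct application of Lemma 3 succeeds;
- every nested run has at least three quarters of its copies good;
- for every such $q$, $\beta$ and $\alpha$, some trial attains at most twice the bound in Lemma 2(c).

There are $n^{O(1)}$ requirements, each failing with probability $e^{-\Omega(h^2)}$. So $\Pr(\mathcal E)\ge1-e^{-\Omega(h^2)}$.

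On $\mathcal E$, each median is at most the value of some good copy. Lemma 3(a) and induction show that $J(q,\tau)$ never exceeds the best average reward of a path of $q$. Thus no distance is underestimated.

**Step 3: Geometry.** Call an item *real* if its span contains an edge layer of $P^\star$. Consider a child of span $\ell$ of a regular item of $P'$ or $P''$. By Lemma 2(b), used once or twice, it starts within distance $\ell$ of the position of $P^\star$ at that time. This has two consequences.

First, a subpath of $P^\star$ with $N$ edges has endpoints at least $N/C$ hops apart. Two central children in one cluster correspond to positions at most $(4R+2)\ell$ apart. So a cluster contains at most $w$ real central children of the chain. At regular items, we always take $Q_0$ to be the real listed children.

Second, call a level-$k$ item of $P'$ *tame* if some edge of $P^\star$ in its span starts at a vertex that is not wild at any scale $M^km^j$, $j<H_1$. A tame child of a regular item is central, since it starts within twice its span of that vertex. For the same reason, so is every regular inner item whose span contains it.

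**Step 4: Accuracy.** Let $\mathrm{OPT}$ be the average reward of the padded path $P^\star$. Lemma 5 below gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,(\mathrm{OPT}-J(\mathrm{root},T))\big]\le c\sqrt\phi.$$
The integrand is nonnegative. So, with probability at least $1/2$, the distance estimate has error at most $\varepsilon_0L$, where $\varepsilon_0=cC\sqrt\phi$.

Repeat Algorithms 1 and 2 independently $O(\log n)$ times and take minima. With probability at least $1-1/n$, no distance is underestimated and the error bound holds for all pairs considered in Step 2.

**Step 5: General lengths.** Put $u=r/L$ and build a unit network as follows.

- Measure and remove each edge with $\mu'_e>r$.
- Replace each edge with $\mu'_e<u$ by a unit edge of known cost $C$.
- Split each remaining edge into $k_e=\lfloor\mu'_e/u\rfloor$ unit edges of cost $\mu_e/(uk_e)$.

The result has at most $n^6$ vertices and costs in $[1,2C]$. Apply Steps 1–4 with $2C$ in place of $C$. Measure a split edge whenever one of its pieces is selected. By (4), this has probability $O(\log n)L^{c\sqrt\phi}\mu'_e/r$, which is at most $n^\gamma\mu'_e/r$ for small $\phi$.

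Let $\widehat D$ be distance in the graph formed by the removed edges and all estimated pairs, with estimates multiplied by $u$. Costs were only increased, so $\widehat D\ge D$.

After inflating the short edges, a shortest route costs at most $D+Cnu=D+o(r)$. Cut it at the removed edges, and after every $L/2$ unit edges. This gives at most $3D/r+4$ pieces, each a shortest path in the unit network. Each piece has error at most $\varepsilon_0r$. For small $\phi$, we obtain $\widehat D\le(1+\varepsilon)D+r$. ∎

#### A.4.1 Lemma 4 with Proof

**Lemma 4 (The nested rule).** Assume $\mathcal E$. Let $q$ be a regular item of $P'$ with $\mathcal H(q)\le\Lambda_0$, and fix $\beta$ and $\alpha$. Let $q'$ be a uniformly random child of $q$ on $P'$. Jointly with $q'$, one can define an event $\mathsf{stall}$ and, for each $\tau\in(\beta,T]$, an event $\mathsf{miss}_\tau$ and an integer $b_\tau\ge0$, with the following properties.

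(a) We have
$$\Pr(\mathsf{stall})\le\alpha,\qquad\Pr(\mathsf{miss}_\tau)=O(\log^{-3}h),\qquad\mathbb E\sum_\tau b_\tau=O(\chi/\alpha).$$
Outside $\mathsf{stall}$, $\sum_\tau b_\tau\le\log h$.

(b) For each $\tau$, one can draw $\tau'\in\{\beta,\tau-1,\tau\}$, using fresh randomness, so that
$$J(q,\tau)\ge\mathbb E\,J(q',\tau')-O(H_1\zeta).$$
Outside $\mathsf{miss}_\tau$, we have $\tau'\ge\tau-1$. If also $q'$ is tame and $\mathsf{stall}$ does not occur, then $\tau'=\tau$ with conditional probability at least $\exp(-O(\chi/\alpha)\,b_\tau)$.

*Proof.* Use the trial supplied by $\mathcal E$, with its path $P''$. Descend its tree to a uniformly random leaf. Exactly half of the leaves correspond to children of $q$. Conditioning on this event produces $q'$ and at most doubles any nonnegative expectation.

**A schedule.** Draw $s_0$ uniformly from the integers in $(T_1/2,T_1]$. At each step, toss a coin with heads probability $4\delta$. The *schedule* starts at $s_0$. It decreases by one after each step that has heads or enters a child of rank above $e^\Lambda$. It does not depend on $\tau$ or on the copy.

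Along the chain of $P'$, we have $\sum_t\log(1/\omega)\le4M\Lambda_0$. By the choice of trial, the log ranks of the children entered from regular items have total conditional expectation at most $48\Lambda_0$.

Declare a stall if this total is at least $\Lambda T_1/4$, or if there are at least $T_1/4$ heads. This has probability at most $0.48\alpha+e^{-\Omega(H_1)}$. Without a stall, a descent to a regular leaf meets no frozen child, and its schedule stays positive.

**One good copy.** Let $b_\tau$ count the steps whose child is blocked at index $(\tau,s)$, where $s$ is the schedule before that step. Given the descent and the coins, $s$ is uniform on $T_1/2$ values. Lemma 3 gives
$$\mathbb E\sum_\tau b_\tau\le 2H_1\cdot\frac2{T_1}\cdot\frac{4\log(eK)}{\delta^2}=O(\chi/\alpha).$$
Let $\mathsf{miss}_\tau$ be the event that the leaf is irregular, or that some child is lost at its scheduled index. The index is known before the child is drawn. So the probability is at most $4H_1/m+2H_1\eta=O(\log^{-3}h)$.

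Now read (2) as a rule for moving a counter $s$, starting at $s_0$.

- At heads, or at a child of rank above $e^\Lambda$, lower the counter by one.
- Otherwise, keep it with probability $\rho_a$ and set it to zero with the remaining probability.
- Always set it to zero on entering a frozen or irregular child. Once zero, it stays zero.

By (2), monotonicity in $s$, and the definition of the $s=0$ entries, each entry is at least the expected next entry minus $\zeta$.

A regular leaf is the child $q'$ itself. Its entry is $u_\tau(q')$ if the counter is positive, and $u_{\tau-1}(q')$ otherwise. Set $\tau'=\tau$ or $\tau'=\tau-1$ accordingly. At an irregular leaf, bound the entry below by zero and set $\tau'=\beta$. Since $\lambda=\mathbb EJ(q',\beta)$,
$$\lambda+2I(\mathrm{root},\tau,T_1)\ge\mathbb EJ(q',\tau')-2H_1\zeta.$$
Suppose $q'$ is tame, with no stall and no miss. Every child of low rank on the descent then lies in $Q_0$, by Step 3. The counter follows the schedule with probability at least $(\delta/2K)^{b_\tau}$, as required.

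**The median.** For each $\tau$, at least a quarter of all copies are good and have value at most the median. Choose one of these uniformly and use its variables. This proves (b). It multiplies the bounds on $\Pr(\mathsf{miss}_\tau)$ and $\mathbb E\sum_\tau b_\tau$ by at most four.

Finally, also declare a stall if $\sum_\tau b_\tau>\log h$. This adds probability $O(\chi^4/\log h)=o(\alpha)$ and proves (a). ∎

#### A.4.2 Lemma 5 with Proof

**Lemma 5 (Few rounds suffice).** For large $n$, $\ \mathbb E[\mathbf 1_{\mathcal E}(\mathrm{OPT}-J(\mathrm{root},T))]\le c\sqrt\phi$.

*Proof.* **Step 1: A token.** Fix the algorithm's randomness in $\mathcal E$. Descend the tree of $P'$ to a uniformly random leaf, in $H$ steps. At each step, also draw a coin with heads probability $4\delta$, and the variables of Lemma 4 for every $(\beta,\alpha)$. Call all these draws the *environment*.

A step from $q$ to $q'$ is *idle* if any of the following holds:

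- $q$ is irregular, or $\mathcal H(q)>\Lambda_0$;
- $q'$ is not tame, or has rank above $e^{\Lambda_0}$;
- the coin shows heads;
- $q'$ is blocked or lost in more than $\log^2h$ rounds of the direct rule.

At a step that is not idle, round $\tau$ is *hit* if $q'$ is blocked or lost in that round. By Lemma 3, given the past, the expected number of blocked or lost rounds at a step is $O(\log h)$.

A token follows the descent and carries a round, initially $T$. Before each step it chooses a rule.

- Under the direct rule, its round falls by one if the step is idle or its round is hit. Otherwise the round is unchanged.
- Under a nested rule, it moves as in Lemma 4, using private randomness.

If Lemma 4 does not apply at $q$, the token uses the direct rule, and we record no stall, no miss and $b_\tau=0$. At nonpositive rounds, there are no hits or misses and no move is forced. After a step, the token may lower its round voluntarily.

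By (2), Lemma 4 and monotonicity in $\tau$, every strategy satisfies
$$J(\mathrm{root},T)\ge\mathbb E\,J(\text{leaf},\text{final round})-O(HH_1\zeta).\tag{5}$$
The last term is $o(1)$. It remains to find a strategy that loses few rounds.

**Step 2: Lines.** Divide the steps into *phases* of length $W$, and each phase into *groups* of length $1/\phi$. Within a phase, let $\sigma$ count the idle steps and the completed groups so far.

To *follow line $y$*, the token starts each group at round $y-\sigma$. It uses the direct rule until its first hit in the group, and a nested rule for the rest of the group. It gives up one round at each idle step. If a group has no hit, it gives up one round at the group's end.

The token can leave its line only through a nested move. Whether a line prescribes a nested move is known before the step. Over all integer lines together, the expected number that do so at a given step is $O(\log h)$. That number is never more than $\phi^{-1}\log^2h$.

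Suppose a phase starts at round $x$ and has $\iota$ idle steps. Call it a *success* if the token ends at round $x-\iota-4\phi W$ or higher. We give two strategies. Under either one, the token ends at $x-4W$ or higher even without success.

**Step 3: A strategy that usually succeeds.** Use nested rules with $\alpha=\chi^{-3}$ and $\beta=\tau-1$. Start on line $x$. After leaving line $y$, move to line $y-1/\phi$ at the end of the group. This is possible because each move loses at most one round.

Try $\phi^2W$ lines in this way, and then use only the direct rule. Finishing on any of these lines is a success.

Write the probability in Lemma 4(b) as $e^{-A_1b_\tau}$, with $A_1=O(\chi^4)$. Define
$$Z(y)=\sum\Big(\frac{8A_1b_\tau}{\log h}+\mathbf 1\{\mathsf{stall}\text{ or }\mathsf{miss}_\tau\}\Big),$$
where the sum runs over the nested moves that line $y$ prescribes in this phase. Given the environment, a token that enters a line with $Z(y)<1$ stays on it with probability at least $h^{-1/8}$.

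Each summand has conditional mean $O(\chi^8/\log h+\chi^{-3})=O(\chi^{-3})$. Hence
$$\mathbb E\sum_yZ(y)=O(W\log h/\chi^3).$$
Call $x$ *heavy* for the phase if at least half of its $\phi^2W$ lines have $Z(y)\ge1$. If $x$ is not heavy, the strategy succeeds with conditional probability at least $1-\exp(-\phi^2Wh^{-1/8}/2)\ge1-\phi$.

Starting rounds that are $4W$ apart use disjoint lines. For any such family, even one that depends on the environment,
$$\mathbb E\,\#\{\text{heavy starting rounds}\}=O(\log h/\chi^3).\tag{6}$$

**Step 4: A strategy that also works at heavy rounds.** Use nested rules with $\alpha=\phi$ and the single base $\beta=\max(0,x-3W)$. Treat steps that stall for these parameters as additional idle steps. Choose a line uniformly from $x-\phi W<y\le x$. After leaving it, use only the direct rule. Every positive round on these lines exceeds $\beta$.

Consider the following three sums over the phase.

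| Sum | Bound per step | Conditional mean per step |
|---|---|---|
| Number of stalls | $1$ | at most $\phi$ |
| $\sum_\tau b_\tau$ at steps without a stall | $\log h$ | $O(\chi)$ |
| Misses at prescribed nested moves, over all lines | $\phi^{-1}\log^2h$ | $O(1/\log h)$ |

By Azuma's inequality, the sums are at most $2\phi W$, $O(\chi W)$ and $\phi W/4$, except with probability $\exp(-h^{1/3})$. With probability $1-o(1)$, these bounds hold for all phases and all $1\le x\le T$. Assume that they do.

At any step, different lines make their nested moves at different rounds. So at least half of the $\phi W$ lines meet no miss and accumulate $\sum b_\tau=O(\chi)$. Staying on such a line is a success. By Lemma 4(b), this strategy succeeds with conditional probability at least $\exp(-O(\chi^2))$.

In each phase, the token uses this strategy with probability $\phi$, and that of Step 3 otherwise. Given the environment, it succeeds with probability at least $(1-2\phi)p_x$. Here $p_x=1$ if $x$ is not heavy, and $p_x=e^{-A_2\chi^2}$ if $x$ is heavy, for a constant $A_2$.

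**Step 5: Combining the phases.** By voluntary lowering, we may make the success probability exactly $(1-2\phi)p_x$. We may also make the loss exactly $\iota+4\phi W$ on success, and $4W$ more on failure.

This process has an equivalent description. Let $\xi_j$ be independent Bernoulli$(2\phi)$ variables, independent of the environment. The token starts phase $j$ at round
$$x_j(z)=T-4Wz-\sum_{i<j}\big(\iota_i+4\phi W+4W\xi_i\big),$$
where initially $z=0$. If $\xi_j=0$, then $z$ increases by one with probability $1-p_{x_j(z)}$. In all other cases, $z$ is unchanged.

Let $X=\lfloor\phi H/W\rfloor=\Theta(\sqrt h/\log h)$. Call a value $z<X$ *light* if $x_j(z)$ is heavy in at most $\log h/(8A_2\chi^2)$ phases. Summing (6) over the $H/W$ phases shows that the expected number of values that are not light is $O(X/\chi)$. So, with probability $1-o(1)$, at least half are light.

Condition on the environment and on the $\xi_j$. A token that reaches a light value keeps it to the end with probability at least $h^{-1/8}$. The token visits the values of $z$ in order. It therefore reaches $z=X$ with probability at most $\exp(-Xh^{-1/8}/2)=o(1)$.

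Thus, with probability $1-o(1)$, the total number of rounds lost is at most
$$8\phi H+\sum_j\iota_j+4W\sum_j\xi_j.\tag{7}$$

**Step 6: Counting idle steps.** Now also average over the algorithm's randomness, and restrict to the event that the leaf is real and regular.

By Lemma 2(c), the expected sum of $\mathcal H(q)$ along the descent is at most $4H\log M=4\phi H\Lambda_0$. Large entropy and large rank therefore cause at most $12\phi H$ idle steps in expectation. The coins cause $4\delta H$. By Lemma 1, children that are not tame cause $O(h/R)=o(H)$. The last cause in Step 1 contributes $O(H/\log h)$.

So (7) has expectation at most $c\phi H$ on this event. Since $T\ge\sqrt\phi H$, Markov's inequality shows that the token ends at a real regular leaf with a nonpositive round with probability at most $c\sqrt\phi+o(1)$.

Irregular leaves have probability $o(1)$, and dummy leaves have reward zero. At every remaining leaf, the token collects the reward of $P^\star$, up to $\zeta$. Substituting in (5) completes the proof. ∎

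### A.5 Proof of Theorem 2

(a) Take a decisive set and its two cost vectors. If the design misses the set, the estimator sees the same data under both vectors, and its output cannot be within a factor $\kappa$ of both distances. The probability of missing the set is therefore at most $1/3+1/3$. Summing over $\nu_\kappa$ disjoint sets proves the bound.

(b) Every decisive set contains a decisive subset of simulated length at most $Cd$. To see this, let $\mu$ and $\tilde\mu$ be its witnesses, where $\tilde\mu$ has the smaller distance. Let $P$ be a shortest route under $\tilde\mu$. Changing $\mu$ to $\tilde\mu$ only on $P$ already lowers the distance by a ratio greater than $\kappa^2$. Also, $P$ has simulated length at most $Cd$.

Take a maximal family of disjoint decisive sets of length at most $Cd$, and let $E_0$ be its union. Then $\sum_{e\in E_0}\mu'_e\le\nu_\kappa Cd$, and $E\setminus E_0$ is not decisive.

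Let $D^-$ be the terminal distance under costs $\mu$ on $E_0$ and $\mu'$ elsewhere. Then $D^-\le D^\star\le\kappa^2D^-$. Apply Theorem 1 to these costs, with accuracy $\varepsilon/2$, exponent $\gamma/2$ and $r=\varepsilon d/2$.

Only the edges of $S\cap E_0$ need measuring. Their expected number is at most $2Cn^{\gamma/2}\nu_\kappa/\varepsilon\le n^\gamma\nu_\kappa$. The estimate lies in $[D^-,(1+\varepsilon)D^-]$. Multiplying it by $\kappa$ gives the claim. ∎

### A.6 Proof of Theorem 3

(a) Take $b=\lceil3/\gamma\rceil$ and choose $\varepsilon'$ with $(1+5\varepsilon')^b\le1+\varepsilon$. Use Theorem 1 with exponent $\gamma/3$. All $b$ applications succeed with probability at least $1-b/n$.

Let $D_i$ be the terminal distance in $G_i$, so that $D_0=D^\star$. Cutting a shortest route of $G_i$ every $\rho_{i+1}$ edges gives at most $2D_i/\rho_{i+1}$ links. Their total weight is at most $(1+5\varepsilon')D_i$.

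The chosen sequence is no heavier. Each link weighs at least $r$, so the sequence has at most $4Cd/r$ links. We stop the algorithm if this bound ever fails.

A shortest path in $G_i$ between consecutive new waypoints has at most $C\rho_{i+1}$ edges, so it lies in $G_{i+1}$. Hence $D_{i+1}\le(1+5\varepsilon')D_i$, and $D_b\le(1+\varepsilon)D^\star$.

Write $\Phi=\max_{1\le\rho\le Cd}\operatorname{vol}(\rho)/\rho^2$. The graph $G_i$ has $O(d/\rho_i)\operatorname{vol}(C\rho_i)=O(d\rho_i\Phi)$ edges. Batch $i$ therefore measures $O(n^{\gamma/3}d^{1/b}\,d\Phi)$ edges in expectation, and the last batch measures $O(d\Phi)$. Since $d\le n$, the total is at most $n^\gamma d\Phi$.

(b) Give cost $C$ to every edge, except for cost $1$ on a uniformly random line parallel to the first axis. The optimal cost is $\ell+(k-1)C\ell$. A route with at most $\ell/2$ cheap edges costs at least $(C-1)\ell/2$ more, so it is not $(1+\varepsilon)$-optimal. A successful route has at most $2kC\ell$ edges. Any fixed route therefore succeeds for at most $4kC$ choices of the line.

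Fix the algorithm's randomness and run it with every answer equal to $C$. With $N$ measurements, it touches at most $N$ lines. For every other choice of the cheap line, it returns the same route. Its success probability is thus at most $(N+4kC)/(\ell+1)^{k-1}$, which forces $N=\Omega(\ell^{k-1})$. ∎
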